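# On the number of limit points needed for internal stability of set optimization problems with finitely many strictly convex scenarios

Claude

*Autonomous unpublished manuscript*

**Keywords:** *set optimization, upper set less order, internal stability, essential set, Helly's theorem*

## ABSTRACT

Internal stability for the upper set less order is known to hold up to equivalence: perturbed efficient solutions approach the equivalence class of each efficient solution. We determine how far this class can be reduced when the objective consists of $k$ continuous, strictly cone-convex mappings on a compact convex set of dimension $d$. For fixed $d\ge2$, the largest possible class has order $k^{2d-2}$ points. A subset of order $k^{d-1}$ points, independent of the perturbation, always suffices, and this order cannot be lowered. For $d\ge 2k$, the worst-case number of points needed is exactly the largest number of surjections from a $k$-element set onto another set. The lower bounds require only two criteria and linear perturbations of the objective.

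## 1. INTRODUCTION

Internal stability asks whether an efficient solution can be recovered from efficient solutions of nearby problems. In set optimization, different decisions can have equivalent values, and a perturbation may favour any one of them. One may therefore have to keep several equivalent solutions to be sure that one of them survives. This paper asks how many.

Gutiérrez et al. (2016) studied stability in the image space, where this question does not arise. Karuna and Lalitha (2019) and Han (2022) obtained convergence of solution sets under strict quasiconvexity or strict quasiconnectedness of the set-valued objective. Day et al. (2025, Theorem 2) proved internal stability for the upper set less order without such a hypothesis. Their conclusion is that, for each efficient solution $x_0$, a subsequence of perturbed efficient solutions converges to some point of the equivalence class $[x_0]_F$. They do not address the size of this class or whether all of it is needed.

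We answer both questions, in the worst case, for objectives $F(x)=\{f_1(x),\dots,f_k(x)\}$ with continuous, strictly cone-convex $f_i$ on a compact convex set of dimension $d$. With the upper order, finite families of this kind describe robust multiobjective optimization with $k$ scenarios (Ehrgott et al., 2014; Eichfelder and Quintana, 2024). With the lower order, they were studied by Bouza et al. (2021) and, in the strongly convex case, by Ghosh et al. (2024).

Let $N(k,d)$ be the largest size of an efficient class in such a problem. Let $E(k,d)$ be the least integer such that the class in the stability theorem can always be replaced by a subset of at most that size, chosen before the perturbation. We prove that, for $2\le d\le k-2$,

$$\Big(\frac k7\Big)^{d-1}\le E(k,d)\le 15(ek)^{d-1},\qquad \Big(\frac{k^2}{36d}\Big)^{d-1}\le N(k,d)\le 6\Big(\frac{ek^2}{d}\Big)^{d-1}. \tag{1}$$

Thus, in fixed dimension, the worst-case number of candidate limits can be reduced to the order of its square root, and no further. For $d\ge 2k$, we prove that

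$$E(k,d)=N(k,d)=m_k:=\max_{1\le r\le k}\operatorname{sur}(k,r), \tag{2}$$

where $\operatorname{sur}(k,r)$ is the number of surjections from a $k$-element set onto an $r$-element set. The values of $m_k$ begin $1,2,6,36,240,1800$. From $k=4$ onward they exceed the number $k!$ suggested by permuting the scenarios.

The subsets in question are essential sets, a notion going back to Fort (1950) and Kinoshita (1952). Essential solutions, sets and components were studied in set-valued and vector optimization by Luo (2003) and by Xiang and Zhou (2006). We know of no earlier bounds on $E(k,d)$ or $N(k,d)$.

## 2. RESEARCH METHODS

We use Helly's theorem: finitely many convex subsets of an $m$-dimensional affine space have a common point if every subfamily of at most $m+1$ of them does.

Two further ideas are borrowed. Counting points as extrema of small intersections of convex sets is standard in discrete geometry (Matoušek, 2002). Passing to points where the number of extremal elements of $F(x)$ is locally constant appears in Bouza et al. (2021, Lemma 4.2 and Proposition 4.5), and our labellings play a role similar to their partition sets.

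The main new step in the upper bound is Lemma 5. It shows that, for suitable nearby classes, $d+1$ points of the common value control the whole class. The lower bounds come from two explicit constructions.

## 3. RESULTS AND DISCUSSION

Let $\mathbb X$ and $\mathbb Y\neq\{0\}$ be real normed spaces, and let $B_{\mathbb Y}$ be the closed unit ball of $\mathbb Y$. Let $C\subset\mathbb Y$ be a closed, convex, pointed cone with nonempty interior. We write $v\le w$ if $w-v\in C$, and $v<w$ if $w-v\in\operatorname{int}C$. For nonempty sets, put

$$U\preceq V\iff U\subset V-C,\qquad U\prec V\iff U\subset V-\operatorname{int}C,$$

and write $U\sim V$ if $U\preceq V\preceq U$. We also put $[k]=\{1,\dots,k\}$ and $\operatorname{dist}(U,V)=\inf\{\|u-v\|:u\in U,\ v\in V\}$.

A point $x_0\in X$ is *efficient* for $F$ on $X$ if $x\in X$ and $F(x)\preceq F(x_0)$ imply $F(x)\sim F(x_0)$. The set of these points is $\mathrm{Eff}(F,X)$. For such a point, the *efficient class* $[x_0]_F=\{x\in X:F(x)\sim F(x_0)\}$ consists of efficient points. The Painlevé–Kuratowski upper limit is denoted by $\mathrm{Ls}$.

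**Definition 1.** A pair $(F,X)$ is a *$(k,d)$-problem* if $X\subset\mathbb X$ is compact and convex, of affine dimension $d\ge1$, and $F(x)=\{f_1(x),\dots,f_k(x)\}$. Here the *scenarios* $f_i:\mathbb X\to\mathbb Y$ are continuous and satisfy

$$f_i(tx+(1-t)y)<tf_i(x)+(1-t)f_i(y)\qquad(x,y\in X,\ x\ne y,\ 0<t<1).$$

In the examples we define the scenarios on $X$ only. Any continuous extension may be used.

**Definition 2.** (Day et al., 2025, hypotheses of Theorem 2) A sequence $(F_n,X_n)$ is an *admissible perturbation* of $(F,X)$ if the following hold.

(i) The sets $X_n$ converge to $X$ in the Hausdorff sense.

(ii) For every $\varepsilon>0$, all large $n$, and all $x\in X\cup\bigcup_mX_m$,
$$F_n(x)\subset F(x)+\varepsilon B_{\mathbb Y}-C,\qquad F(x)\subset F_n(x)+\varepsilon B_{\mathbb Y}-C.$$

(iii) Each $(F_n,X_n)$ has the *domination property*: for every $x\in X_n$, some $z\in\mathrm{Eff}(F_n,X_n)$ satisfies $F_n(z)\preceq F_n(x)$.

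The perturbed problems need not be convex or finite-valued.

**Definition 3.** A nonempty set $T\subset X$ is *essential* if $\operatorname{dist}(T,\mathrm{Eff}(F_n,X_n))\to0$ for every admissible perturbation. For efficient $x_0$, let $\beta(x_0)$ be the least size of an essential subset of $[x_0]_F$. The numbers $E(k,d)$ and $N(k,d)$ are the suprema of $\beta(x_0)$ and $|[x_0]_F|$, respectively, over all efficient points of all $(k,d)$-problems, with arbitrary $\mathbb X$, $\mathbb Y$ and $C$.

From now on, $(F,X)$ is a $(k,d)$-problem. Let $M(x)$ be the set of maximal elements of the finite set $F(x)$. Then $F(x)\sim M(x)$, and $F(x)\sim F(y)$ if and only if $M(x)=M(y)$.

Part (c) of the first lemma is the theorem of Day et al. (2025) in our setting. We include its short proof.

**Lemma 1.** Let $x_0$ be efficient.

(a) The problem $(F,X)$ has the domination property.

(b) If $y_n,z_n\in X$, $z_n\to x_0$ and $F(y_n)\preceq F(z_n)$, then every cluster point of $(y_n)$ lies in $[x_0]_F$.

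(c) The class $[x_0]_F$ is essential.

*Proof.* The relation $F(y)\preceq F(z)$ is closed in $X\times X$, since $C$ is closed and there are finitely many continuous scenarios. This gives (b). The lower sections of the relation are compact, so every chain has a lower bound. Zorn's lemma gives (a).

For (c), take $x_n\in X_n$ with $x_n\to x_0$, and take $z_n\in\mathrm{Eff}(F_n,X_n)$ with $F_n(z_n)\preceq F_n(x_n)$. Every subsequence of $(z_n)$ has a cluster point $z\in X$. For each $\varepsilon>0$ we eventually have $F(z_n)\subset F(x_n)+2\varepsilon B_{\mathbb Y}-C$. Since $F(x_0)-C$ is closed, it follows that $F(z)\preceq F(x_0)$. Hence $z\in[x_0]_F$, which proves (c). ∎

**Definition 4.** Let $x_0$ be efficient and let $M=M(x_0)$.

(i) A *labelling* is a map $\sigma:[k]\to M$ for which the system $f_i(z)\le\sigma(i)$, $i\in[k]$, has a solution $z\in X$. The set of labellings is $\Sigma(x_0)$.

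(ii) A *certificate* for $x\in[x_0]_F$ is a map $\tau:I\to M$, with $I\subset[k]$, such that $f_i(x)\le\tau(i)$ for all $i\in I$, while no $z\in X$ satisfies $f_i(z)<\tau(i)$ for all $i\in I$.

If $\tau$ is a certificate for $x$, then $x$ is the only solution in $X$ of $f_i(z)\le\tau(i)$, $i\in I$. Indeed, the midpoint of two distinct solutions would satisfy all the inequalities strictly.

**Lemma 2.** Let $x_0$ be efficient, $P=[x_0]_F$ and $M=M(x_0)$.

(a) No $z\in X$ satisfies $F(z)\prec F(x_0)$, and every point of $P$ is an extreme point of $\operatorname{conv}P$.

(b) Every labelling is surjective, has exactly one solution, and is a certificate for that solution. These solutions make up $P$. In particular, $|P|\le\operatorname{sur}(k,|M|)$.

*Proof.* By separation, there is a continuous linear functional $\lambda$ that is nonnegative on $C$ and positive on $\operatorname{int}C$. The function $g=\max_i\lambda\circ f_i$ is strictly convex on $X$ and constant on $P$. This proves the assertion about extreme points. If $F(z)\prec F(x_0)$, then $z\in P$ by efficiency, but $g(z)<g(x_0)$. This contradiction proves (a).

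Let $z$ solve a labelling $\sigma$. Then $F(z)\preceq M$, so $z\in P$. By (a), $\sigma$ is a certificate for $z$, and so $z$ is its only solution. Each $p\in M=M(z)$ equals some $f_i(z)$, and maximality then forces $\sigma(i)=p$. Finally, each $x\in P$ solves a labelling, because $F(x)\preceq M$. ∎

### Reduction of the efficient class

For an integer $\rho\ge1$, put

$$\Phi(\rho)=2\sum_{j=0}^{d-1}\binom kj\rho^j .$$

**Lemma 3.** Suppose that every point of an efficient class $P$ has a certificate with values in one fixed set $J$, where $|J|\le\rho$. Then $|P|\le\Phi(\rho)$.

*Proof.* By Lemma 2, $P$ is the vertex set of a polytope $Q$. This settles the case $d=1$. Let $d\ge2$, identify the affine hull of $X$ with $\mathbb R^d$, and choose a nonzero linear functional $\ell$ that is injective on $P$.

Fix $x\in P$ with a certificate $\tau:I\to J$. Put $H=\{z:\ell(z)=\ell(x)\}$ and

$$K(I')=\{z\in Q:f_i(z)\le\tau(i)\text{ for all }i\in I'\}\qquad(I'\subset I).$$

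These sets are convex and contain $x$, and $K(I)=\{x\}$. We claim that

$$K(I')\cap H=\{x\}\quad\text{for some }I'\subset I\text{ with }|I'|\le d-1. \tag{3}$$

Suppose not. Since $x$ is a vertex, there is an affine function $h$ with $h(x)=0$ and $h>0$ on $Q\setminus\{x\}$. Each set $K(I')\cap H$ with $|I'|\le d-1$ contains a nondegenerate segment starting at $x$. Hence, for a sufficiently small $t>0$, each of them meets $H_t=H\cap\{h=t\}$, an affine space of dimension $d-2$. Helly's theorem in $H_t$ gives $K(I)\cap H_t\neq\emptyset$. This contradicts $K(I)=\{x\}$ and proves (3).

For $I'$ as in (3), the point $x$ minimizes or maximizes $\ell$ on $K(I')$. Otherwise a segment in $K(I')$ would cross $H$. It would do so at $x$, contrary to extremality.

The set $K(I')$ depends only on the restriction $\tau|_{I'}$. Since $\ell$ is injective on $P$, each restriction accounts for at most two points of $P$. There are at most $\Phi(\rho)/2$ possible restrictions. ∎

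The choice $J=M(x_0)$ always works, but it may have $k$ elements. To obtain a smaller $J$, we move to a nearby class.

**Lemma 4.** Let $x_0$ be efficient and let $O$ be an open set containing $[x_0]_F$. There is an efficient point $u$ with $[u]_F\subset O$ and the following property. Whenever $z_n\in X$ and $z_n\to x\in[u]_F$, there are, along a subsequence, points $y_n\in X$ such that

$$y_n\to u,\qquad F(y_n)\preceq F(z_n),\qquad M(y_n)\subset\{f_i(y_n):f_i(u)\in M(u)\}. \tag{4}$$

*Proof.* Let $\Omega$ be the set of efficient points whose classes lie in $O$. It contains $x_0$. Choose $u\in\Omega$ with $r=|M(u)|$ as large as possible and, subject to this, with $|\Sigma(u)|$ as small as possible.

Given $(z_n)$, choose efficient points $w_n$ with $F(w_n)\preceq F(z_n)$. Lemma 1(b) applies to any choice of points from the classes $[w_n]_F$. By compactness, $w_n\in\Omega$ for large $n$. Passing to a subsequence, we may assume that $w_n\to w\in[u]_F$.

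Let $p=f_i(w)\in M(u)$, and choose $p_n\in M(w_n)$ with $p_n\ge f_i(w_n)$. Along a subsequence, $p_n=f_j(w_n)$ for a fixed $j$. Then $p_n\to f_j(w)\ge p$, so $p_n\to p$ by maximality. Do this for each of the $r$ points $p\in M(u)$. The resulting points $p_n$ are distinct for large $n$, and by the choice of $r$ they exhaust $M(w_n)$. Identify $M(w_n)$ with $M(u)$ by $p_n\leftrightarrow p$.

If a map $\sigma:[k]\to M(u)$ lies in $\Sigma(w_n)$ for infinitely many $n$, then a cluster point of its solutions shows that $\sigma\in\Sigma(u)$. There are only finitely many such maps, so $\Sigma(w_n)\subset\Sigma(u)$ for large $n$. By the choice of $u$, equality holds.

Take a labelling $\sigma\in\Sigma(u)$ solved by $u$, and let $y_n\in[w_n]_F$ solve the corresponding labelling of $w_n$. Then $F(y_n)\preceq F(z_n)$. Every cluster point of $(y_n)$ solves $\sigma$, so $y_n\to u$ by uniqueness.

Finally, if $f_i(y_n)\in M(y_n)=M(w_n)$ for infinitely many $n$, then $f_i(u)\in M(u)$. This gives the last part of (4) for large $n$. ∎

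**Lemma 5.** For $u$ as in Lemma 4, there is a set $J\subset M(u)$ with $|J|\le d+1$ such that every point of $[u]_F$ has a certificate with values in $J$.

*Proof.* For $x\in[u]_F$ and $J\subset M(u)$, put

$$D(x,J)=\{z\in X:f_i(z)<f_i(x)\text{ for all $i$ with }f_i(x)\in J\}.$$

Suppose that $z\in D(x,J)$. By convexity, $z_n=x+(z-x)/n$ also lies in $D(x,J)$. Take $y_n$ as in (4). Along a further subsequence, there are fixed indices $j(i)$ with $f_i(y_n)\le f_{j(i)}(z_n)$ for every $i$.

Let $f_i(u)\in J$. In the limit we get $f_i(u)\le f_{j(i)}(x)$. Equality holds, because $f_i(u)$ is maximal in $F(x)$. Therefore

$$f_i(y_n)\le f_{j(i)}(z_n)<f_{j(i)}(x)=f_i(u).$$

Thus $y_n\in D(u,J)$. In particular,

$$D(u,J)=\emptyset\ \Longrightarrow\ D(x,J)=\emptyset\quad\text{for all }x\in[u]_F. \tag{5}$$

Now apply the same argument with $x=u$ and $J=M(u)$. If $D(u,M(u))$ were nonempty, it would contain points $y_n$ satisfying (4). The last part of (4) would then give $F(y_n)\prec F(u)$, contrary to Lemma 2(a).

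Hence the convex sets $\{z\in X:f_i(z)<f_i(u)\}$, taken over the indices with $f_i(u)\in M(u)$, have empty intersection. By Helly's theorem, at most $d+1$ of them already have empty intersection. Let $J$ consist of the corresponding points $f_i(u)$.

Then $D(u,J)=\emptyset$. By (5), for each $x\in[u]_F$, the map $i\mapsto f_i(x)$ on $\{i:f_i(x)\in J\}$ is a certificate for $x$. ∎

We can now strengthen the internal stability theorem.

**Theorem 1.** Let $x_0$ be an efficient solution of a $(k,d)$-problem. Then:

(a) $|[x_0]_F|\le\min\{m_k,\Phi(k)\}$;

(b) there is a set $T\subset[x_0]_F$ with $|T|\le\Phi(d+1)$ such that $\operatorname{dist}(T,\mathrm{Eff}(F_n,X_n))\to0$ for every admissible perturbation.

*Proof.* Part (a) follows from Lemmas 2 and 3.

For each integer $m\ge1$, Lemmas 3–5 give an efficient class $P_m$ with $|P_m|\le\Phi(d+1)$ that lies in the $1/m$-neighbourhood of $[x_0]_F$. Replace each point of $P_m$ by a nearest point of $[x_0]_F$, obtaining a set $T_m$. Since $[x_0]_F$ is finite, one set $T$ equals $T_m$ for infinitely many $m$.

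Each $P_m$ is essential by Lemma 1(c). Hence, for these $m$ and for every admissible perturbation,

$$\limsup_{n\to\infty}\operatorname{dist}(T,\mathrm{Eff}(F_n,X_n))\le 1/m .$$

Letting $m\to\infty$ proves (b). ∎

### Classes that cannot be reduced

**Definition 5.** An efficient class $P$ has the *replacement property* if, for all $x,x'\in P$ and every sequence $z_n\to x'$ in $X$, there are points $y_n\to x$ in $X$ with $F(y_n)\preceq F(z_n)$ for large $n$.

**Lemma 6.** Let $P$ have the replacement property, and fix $c_0\in\operatorname{int}C$. For each $x\in P$ there is a continuous linear functional $h$ such that

$$F_n(z)=F(z)+\tfrac1n h(z)c_0,\qquad X_n=X,$$

is an admissible perturbation with $P\cap\mathrm{Ls}\,\mathrm{Eff}(F_n,X)=\{x\}$. Consequently, no proper subset of $P$ is essential.

*Proof.* By Lemma 2, $x$ is a vertex of the polytope $\operatorname{conv}P$. Choose $h$ with $h(x)<h(x')$ for all $x'\in P\setminus\{x\}$. Each $(F_n,X)$ is a $(k,d)$-problem, so the perturbation is admissible by Lemma 1(a).

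Suppose that points $z_n\in\mathrm{Eff}(F_n,X)$ converge along a subsequence to some $x'\in P\setminus\{x\}$. Take $y_n\to x$ as in Definition 5. Eventually $h(y_n)<h(z_n)$, and so $F_n(y_n)\prec F_n(z_n)$. This contradicts Lemma 2(a).

Thus $P\cap\mathrm{Ls}\,\mathrm{Eff}(F_n,X)\subset\{x\}$. The intersection is nonempty because $P$ is finite and essential. ∎

In all the constructions below, $\mathbb Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $\mathbf 1=(1,1)$.

**Example 1.** Let $X=[-1,1]$ and $F(x)=\{(x,-x),(-x,x)\}+\frac14x^2\mathbf 1$. The relation $F(z)\preceq F(x)$ means that $\big||z|-|x|\big|\le(x^2-z^2)/4$, which forces $|z|=|x|$. Thus every point is efficient, and the classes are $\{x,-x\}$. Adding $\frac xn\mathbf 1$ removes all positive solutions, while subtracting it removes all negative ones.

**Remark 1.** Strict quasiconnectedness in the sense of Day et al. (2025, Definition 3) makes efficient classes singletons, by Lemma 2(a). Strict natural quasi $C$-convexity, as in their Definition 4, does not. To see this, add to Example 1 the scenario $f_0(x)=(x^2-3)\mathbf 1$, which lies below the other two. The classes are unchanged, but now

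$$tF(x)+(1-t)F(y)\subset f_0(tx+(1-t)y)+\operatorname{int}C\qquad(x\ne y,\ 0<t<1).$$

So the implication between these two notions in their Remark 1 does not hold for the upper order.

**Theorem 2.** Let $1\le r\le k$ and $d\ge2k$. There is a $(k,d)$-problem with two criteria that has an efficient class of exactly $\operatorname{sur}(k,r)$ points with the replacement property.

*Proof.* We first treat $d=2k$.

*Step 1: construction.* For $j\in[r]$, put $p_j=(j,1/j)$. These points are pairwise incomparable. On the square $R=[-1,r+1]^2$, define

$$\varphi_j(v)=2-\frac{v_1}{j}-jv_2+\varepsilon\|v-p_j\|_2^2 .$$

Then $\varphi_j(p_j)=0$. Since $l/j+j/l>2$ for $l\ne j$, we can fix $\varepsilon>0$ so small that $\varphi_j(p_l)<0$ for $l\neq j$ and both partial derivatives of each $\varphi_j$ are negative on $R$.

For a map $\tau:[k]\to[r]$, put $x^\tau=(p_{\tau(1)},\dots,p_{\tau(k)})$. For $x=(x_1,\dots,x_k)\in R^k$, define

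$$W_\tau(x)=\eta_\tau+\sum_{j\in\tau([k])}\frac1{|\tau^{-1}(j)|}\sum_{i\in\tau^{-1}(j)}\varphi_j(x_i),\qquad W=\max_\tau W_\tau .$$

Here $\eta_\tau=0$ if $\tau$ is surjective. Otherwise $\eta_\tau$ is positive, and small enough that $W_\tau(x^\sigma)<0$ for all $\sigma\ne\tau$. The latter inequalities hold automatically when $\eta_\tau=0$.

It follows that $W(x^\tau)=\eta_\tau$ and that $W=W_\tau$ near $x^\tau$. The function $W$ is strictly convex and strictly decreasing in each coordinate on $R^k$. Let $L$ be a Lipschitz constant for it in the maximum norm. Put

$$X=\{x\in[0,r+1]^{2k}:W(x)\le0\},\qquad f_i(x)=x_i+\delta W(x)\mathbf 1,$$

where $\delta>0$ satisfies $\delta L\le\frac12$ and $\delta|W|\le1$ on $X$.

The set $X$ is compact and convex. Slightly increasing all coordinates of $x^\tau$, for a surjective $\tau$, gives an interior point. So this is a $(k,2k)$-problem. Writing $f=(f_1,\dots,f_k)$, we have

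$$f(x)\in R^k,\qquad W(f(x))\le W(x)+\delta L|W(x)|\le\tfrac12W(x)\le0\qquad(x\in X). \tag{6}$$

*Step 2: the class.* Let $M=\{p_1,\dots,p_r\}$. If $\tau$ is surjective, then $F(x^\tau)=M$.

Conversely, let $z\in X$ and $F(z)\preceq M$. Then $f(z)\le x^\tau$ coordinatewise for some $\tau$. By (6),

$$0\le\eta_\tau=W(x^\tau)\le W(f(z))\le\tfrac12W(z)\le0 .$$

Hence $\tau$ is surjective and $W(z)=0$. Strict monotonicity gives $z=f(z)=x^\tau$. Therefore $P=\{x^\tau:\tau\text{ surjective}\}$ is an efficient class.

*Step 3: replacement.* Let $\sigma$ and $\tau$ be surjective, and let $z\in X$ tend to $x^\sigma$. For each $j$, choose a point $v^j$ that minimizes $\varphi_j$ on $\{f_i(z):\sigma(i)=j\}$. Then $v^j\to p_j$. Since a minimum is at most an average, (6) gives

$$\sum_{j=1}^r\varphi_j(v^j)\le W_\sigma(f(z))\le0 .$$

The point $y=(v^{\tau(1)},\dots,v^{\tau(k)})$ tends to $x^\tau$. Eventually it lies in $[0,r+1]^{2k}$ and satisfies

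$$W(y)=W_\tau(y)=\sum_{j=1}^r\varphi_j(v^j)\le0 .$$

Thus $y\in X$, and $F(y)=\{v^1,\dots,v^r\}+\delta W(y)\mathbf 1\preceq F(z)$.

For $d>2k$, use the scenarios $f_i(x)+\|w\|_2^2\,\mathbf 1$ for $(x,w)\in X\times[-1,1]^{d-2k}$. Then $P\times\{0\}$ is an efficient class, and the points $(y,0)$ give the replacement property. ∎

The next construction works in fixed dimension. It places the class on a slightly curved hypersurface in a geometric grid.

**Theorem 3.** Let $d\ge2$ and $r,s\ge1$ be integers. With two criteria, there exist:

(a) a $(ds+2,d)$-problem with an efficient class that has the replacement property and at least $(d-1)!\,s^{d-1}$ points;

(b) a $(ds+r+2,d)$-problem with an efficient class of at least $(rs)^{d-1}/d$ points.

*Proof.* We treat both cases together, taking $r=d$ in case (a).

*Step 1: the feasible set.* In case (a), consider the $d!\,s^d$ vectors in $\{0,\dots,ds-1\}^d$ whose coordinates are distinct modulo $d$. Their coordinate sums take $d(s-1)+1\le ds$ values. In case (b), consider all vectors in $\{0,\dots,rs-1\}^d$. Their sums take at most $drs$ values. In either case, let $S$ be a most frequent sum, and let $\Lambda$ be the set of vectors under consideration that have sum $S$. Then $|\Lambda|$ is at least the number claimed.

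For $q>1$ and $x\in(0,\infty)^d$, put

$$\alpha_l(x)=\log_qx_l,\qquad G(x)=S-\sum_{l=1}^d\alpha_l(x).$$

Write $\alpha=(\alpha_1,\dots,\alpha_d)$ and $q^a=(q^{a_1},\dots,q^{a_d})$, and let $P=\{q^a:a\in\Lambda\}$. The function $G$ is strictly convex and vanishes on $P$.

As $q\downarrow1$, we have $\alpha(\sum_a\theta_aq^a)\to\sum_a\theta_aa$, uniformly over probability vectors $(\theta_a)_{a\in\Lambda}$. We may therefore fix $q$ so that $|G|<1$ on $\operatorname{conv}P$. If $x\in\operatorname{conv}P$ and $\alpha(x)\in\mathbb Z^d$, then $G(x)$ is an integer and so is zero. Strict convexity then gives $x\in P$.

Let $X$ be the sum of $\operatorname{conv}P$ and a closed ball centred at the origin. If the radius is positive and small enough, then $X\subset(0,\infty)^d$ and

$$\alpha(X)\cap\mathbb Z^d=\Lambda,\qquad \alpha(X)\subset\big(-\tfrac12,\,rs-\tfrac12\big)^d. \tag{7}$$

*Step 2: the scenarios.* Put $\gamma(t)=(q^t,-q^t)$ and

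$$p_-=(q^{-2/3},0),\qquad p_j=\gamma(j)\quad(0\le j<r),\qquad p_+=(q^{rs},-q^{r-1/3}).$$

These $r+2$ points are pairwise incomparable. Let $M$ be the set they form. For a small $\delta>0$, take the scenarios

$$f_{l,b}(x)=\gamma(\alpha_l(x)-br)+\delta G(x)\mathbf 1\quad(l\in[d],\ 0\le b<s),\qquad f_\pm(x)=p_\pm+\delta G(x)\mathbf 1 .$$

In case (b), add the $r$ scenarios $p_j+\delta G(x)\mathbf 1$. All scenarios are strictly $C$-convex, because $\gamma(\alpha_l(x)-br)=q^{-br}(x_l,-x_l)$ is linear in $x$.

Let $x=q^a\in P$ and $t=a_l-br$. Then

$$f_{l,b}(x)<p_-\ \text{ if }t\le-1,\qquad f_{l,b}(x)=p_t\ \text{ if }0\le t<r,\qquad f_{l,b}(x)<p_+\ \text{ if }t\ge r. \tag{8}$$

Every $p_j$ belongs to $F(x)$. In case (a) this holds because all residues occur, and in case (b) it follows from the added scenarios. Hence $M(x)=M$ for all $x\in P$.

*Step 3: the class.* Let $z\in X$ and $F(z)\preceq M$. The smallness conditions on $\delta$ below do not depend on $z$, since $G$ is bounded on $X$.

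For each $l$, (7) provides an index $b$ with $t=\alpha_l(z)-br\in[-\frac12,r-\frac12]$. For small $\delta$, the first coordinate of $f_{l,b}(z)$ exceeds that of $p_-$, and its second coordinate exceeds that of $p_+$. Hence $f_{l,b}(z)\le p_j$ for some $0\le j<r$.

This gives $|q^t-q^j|\le\delta|G(z)|$. By the mean value theorem, $|t-j|\le c\delta|G(z)|$, where $c=q^{1/2}/\ln q$. So there is a vector $a\in\mathbb Z^d$ with

$$|\alpha_l(z)-a_l|\le c\delta|G(z)|\qquad(l\in[d]). \tag{9}$$

By (7), the compact set $\alpha(X)$ has positive distance from $\mathbb Z^d\setminus\Lambda$. Thus $a\in\Lambda$ if $\delta$ is small. Summing (9) over $l$ now gives $|G(z)|\le dc\delta|G(z)|$.

Taking $\delta<1/(dc)$, we obtain $G(z)=0$, and then $z=q^a$ by (9). Therefore $P$ is an efficient class. This proves (b).

*Step 4: replacement in case (a).* Let $a,a'\in\Lambda$, and let $\pi$ be the permutation with $a_l\equiv a'_{\pi(l)}\pmod d$. For $z$ near $q^{a'}$, define $y$ by

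$$\alpha_l(y)=a_l+\alpha_{\pi(l)}(z)-a'_{\pi(l)} .$$

As $z\to q^{a'}$, we have $y\to q^a\in\operatorname{int}X$. Moreover, $G(y)=G(z)$, so $f_\pm(y)=f_\pm(z)$.

For each $j$, the scenario that equals $p_j$ at $q^a$ takes the same value at $y$ as the scenario that equals $p_j$ at $q^{a'}$ takes at $z$. By (8) and continuity, every remaining scenario value at $y$ eventually lies below $f_-(y)$ or $f_+(y)$. Hence $F(y)\preceq F(z)$. ∎

**Corollary 1.** Formula (2) holds for $d\ge2k$.

*Proof.* Theorem 1(a) gives $E(k,d)\le N(k,d)\le m_k$. Theorem 2 and Lemma 6 give $E(k,d)\ge m_k$. ∎

**Corollary 2.** The bounds (1) hold for $2\le d\le k-2$.

*Proof.* The standard estimate $\sum_{j=0}^{d-1}\binom kj\le(ek/(d-1))^{d-1}$ gives

$$\Phi(\rho)\le2\Big(\frac{ek\rho}{d-1}\Big)^{d-1}.$$

Hence $\Phi(d+1)\le2e^2(ek)^{d-1}$ and $\Phi(k)\le2e(ek^2/d)^{d-1}$. Theorem 1 now gives both upper bounds.

Repeating a scenario does not change $F$, so $E$ and $N$ are nondecreasing in $k$. Take $s=\lfloor(k-2)/d\rfloor\ge1$. Then $k\le2ds+1\le\frac52ds$. Since $(d-1)!\ge(d/e)^{d-1}$, Theorem 3(a) and Lemma 6 give

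$$E(k,d)\ge(ds/e)^{d-1}\ge(k/7)^{d-1}.$$

If $k\le2d+1$, then $k^2/(36d)\le k/7$, so the lower bound for $N$ follows from $N\ge E$.

If $k\ge2d+2$, take instead $s=\lfloor(k-2)/(2d)\rfloor$ and $r=k-2-ds$. Then $rs\ge(k-2)^2/(8d)\ge k^2/(18d)$, because $k\ge6$. Theorem 3(b) and the inequality $d\le2^{d-1}$ give

$$N(k,d)\ge(rs/2)^{d-1}\ge\big(k^2/(36d)\big)^{d-1}.$$

This completes the proof. ∎

## 4. CONCLUSION

For $k$ continuous, strictly cone-convex scenarios on a compact convex set of dimension $d$, we have measured how far internal stability up to equivalence can be improved. In fixed dimension $d\ge2$, an efficient class may have order $k^{2d-2}$ points, but order $k^{d-1}$ of them always suffice and are sometimes necessary. For $d\ge2k$, the exact worst-case number is $m_k$. In the irreducible examples, each point of the class is its only survivor under a suitable vanishing linear perturbation.

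We have not determined the best constants in (1), or the least dimension in which $m_k$ is attained.
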